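\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\mathcal R_T^{\rho,+}}

\title{Bandits That Climb: Optimal Quantile Regret with Improving Oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Systems tuned on live traffic often obtain new configurations by editing one that already works. Abraham, Nguyen and Devatine model online tuning as a bandit whose arms come from an oracle. With $t^\beta$ oracle calls by round $t$, they prove quantile regret $O(p_\rho^{-1/\beta}+T^{(1+\beta)/2})$, provided that every proposal reaches the target quantile with probability at least $p_\rho$. Local edits can violate this condition. We assume only that a proposal closes, on average, a fraction $\kappa$ of its parent's gap to the target, in steps of relative size at least $\gamma$. Their condition implies ours with $(\kappa,\gamma)=(p_\rho,1)$. We show that for $\kappa\le\gamma/500$ the minimax regret is $\Theta(\min\{T,\ \kappa^{-1/\beta}+\gamma^{-1}\sqrt{T/\kappa}\})$, attained by an anytime policy that stores two arms. When $\kappa$ and $\gamma$ are unknown, we determine the price of adaptation up to logarithmic factors. Under the original condition, with the same call budget and $p_\rho$ unknown, we obtain $O(p_\rho^{-1/\beta}+T^{1/(2-\beta)})$, and this exponent is optimal.
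\end{abstract}

\section{Introduction}

In online hyperparameter optimization (OHPO), trying a configuration means serving a real request with it. Abraham, Nguyen and Devatine~\cite{imabo} divide the work between an oracle, which proposes configurations, and a bandit policy, which allocates requests among them. Their policy IMOSS admits about $t^\beta$ arms by round $t$. Their main theorem bounds its expected regret against the top-$\rho$ quantile by
\begin{equation}\label{eq:old}
O\big(p_\rho^{-1/\beta}+T^{(1+\beta)/2}\big)
\end{equation}
under a \emph{coverage} condition: given any history, the next proposal is in the top-$\rho$ set with probability at least $p_\rho$.

Coverage asks the oracle to reach the target in one step. Yet the oracles that perform best in~\cite{imabo} mostly change one coordinate of a good configuration. On a grid with $d$ coordinates and $q$ values each, such a mutation has coverage zero for a unique optimum. Mixing in uniform draws gives coverage of order $q^{-d}$, which makes~\eqref{eq:old} exponential in $d$.

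We replace coverage by a condition on progress, with a rate $\kappa$ and a step size $\gamma$, and determine the optimal regret. Our contributions are the following.
\begin{itemize}
\item We introduce IDUEL, an anytime policy with the call budget of IMOSS. Given $\kappa$, its regret is $O(\kappa^{-1/\beta}+\gamma^{-1}\sqrt{T/\kappa})$. Under coverage, and without knowing $p_\rho$, it lowers the exponent in~\eqref{eq:old} to $1/(2-\beta)$. At the default $\beta=1/2$, this replaces $T^{3/4}$ by $T^{2/3}$.
\item We prove a matching lower bound. It holds for every policy, including those that keep large populations or chain many edits before evaluating them.
\item We give a variant that knows neither $\kappa$ nor $\gamma$ and attains the optimal trade-off between easy and hard oracles up to logarithmic factors.
\end{itemize}
For coordinate mutation on separable rewards, the resulting regret against the global optimum is polynomial in $d$ and $q$.

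\section{Related Work}

\paragraph{Quantile regret and many good arms.}
Chaudhuri and Kalyanakrishnan~\cite{ck} introduced quantile regret for a fixed reservoir. Suppose that arms are sampled uniformly and a fraction $p\le1/2$ of them is optimal. For known $p$, Ji et al.~\cite{ji2} show that the minimax regret is $\Theta(\sqrt{T/p})$, removing the logarithms from~\cite{zn,ji1}. For unknown $p$, Zhu and Nowak~\cite{zn} obtain $O((T^{1-\alpha}+T^\alpha/p)\log^{5/2}T)$ and prove that these exponents are Pareto optimal, in the line of~\cite{lattimore,hadiji}. The exponents in our case $\gamma=1$ therefore originate in these works. In that case we add history-dependent oracles and a call budget, and remove the logarithm from the adaptive bound. These works do not treat arms that must be reached through a sequence of improvements, which is our main subject.

\paragraph{Improving oracles.}
Our condition is a form of multiplicative drift~\cite{djw}, a standard tool for analyzing evolutionary algorithms. The closest result with noisy rewards is by Ren et al.~\cite{polca}. They assume a fixed additive improvement with fixed probability and bound the number of suboptimal selections. Their bound grows with the size of a net of the search space, whereas ours do not depend on the space. Our hard instance is a noisy relative of the problem of searching a branching random walk~\cite{pemantle}. Its analysis compares probabilities multiplicatively, as~\cite{ji1} does in a different setting.

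\paragraph{Incumbents and challengers.}
Testing each arriving arm against one stored champion is familiar from streaming best-arm identification~\cite{aw,jin}. From Jin et al.~\cite{jin} we take the idea that the evidence needed to replace the champion should grow logarithmically with the number of arms it has beaten. Sequential acceptance tests have also been used for self-editing agents~\cite{pace}.

\section{Online Hyperparameter Optimization with an Improving Oracle}

We use the setting of~\cite{imabo}. In round $t$ the policy serves a configuration $x_t\in\mathcal X$ and observes an independent reward in $[0,1]$ with mean $\mu_{x_t}$. Let $\mu_\rho$ be the top-$\rho$ quantile of the mean under a baseline distribution $P_0$. The gap and the cumulative $\rho$-regret are
\[
g(x)=(\mu_\rho-\mu_x)_+,\qquad \Reg=\sum_{t=1}^T g(x_t).
\]
Round $1$ serves a given initial arm, about which nothing is assumed. In each later round the policy either serves an admitted arm, or calls the oracle and serves its proposal. When calling the oracle, the policy names an admitted arm as the \emph{parent}. The oracle may use the whole history and may ignore the parent. We write $\mathcal M_t$ for the arms admitted by round $t$, counting repeated proposals separately.

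\begin{definition}\label{def}
Let $0<\kappa\le\gamma\le1$. An oracle is \emph{$(\kappa,\gamma)$-improving} if, given any history and any parent $y$, its proposal $x$ satisfies
\[
\E\big[I\,\mathbf 1\{I\ge\gamma g(y)\}\big]\ge\kappa\,g(y),\qquad\text{where } I=g(y)-g(x).
\]
\end{definition}

Coverage $p_\rho$ implies this property with $(\kappa,\gamma)=(p_\rho,1)$, since $I=g(y)$ whenever $\mu_x\ge\mu_\rho$. An oracle that closes a fraction $\gamma$ of the gap with probability $p$ is $(p\gamma,\gamma)$-improving. The plain drift condition $\E[I_+]\ge2\kappa g(y)$ gives $(\kappa,\kappa)$. Proposals that do not improve on the parent are unrestricted.

\section{The IDUEL Family}

\subsection{IDUEL}

IDUEL (Algorithm~\ref{alg}) keeps one incumbent and tests each proposal against it in a gambler's-ruin game. The challenger starts with a stake $a$, which limits the regret that it can cause. It plays with a handicap $\eps$, so challengers that are no better than the incumbent tend to lose quickly. The amount $h$ that it must win grows with the number $j$ of duels that the incumbent has survived in the current epoch.

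The parameters are $\beta\in(0,1)$, $\alpha\in(0,1/2]$ and $c\ge1$. The $k$-th call is made only after round
\[
s(k)=\max\big\{k^{1/\beta},\ (k/c)^{1/(1-\alpha)}\big\}.
\]
Hence $|\mathcal M_t|\le\lceil t^\beta\rceil$. The policy needs no horizon, and the incumbent is carried from each epoch to the next.

\begin{algorithm}[t]
\caption{IDUEL$(\beta,\alpha,c)$}\label{alg}
\begin{algorithmic}[1]
\STATE Serve the initial arm and make it the incumbent $y$
\FOR{epochs $\ell=0,1,2,\dots$}
\STATE $m\gets2^\ell$,\quad $t_\ell\gets s(m)$,\quad $\eps\gets\min\{1,ct_\ell^{-\alpha}\}$,\quad $a\gets\lceil\min\{1/\eps,\ t_\ell\eps/m\}\rceil$,\quad $j\gets0$
\FOR{$k=m,\dots,2m-1$}
\STATE Serve $y$ as long as the index of the next round is at most $s(k)$
\STATE Obtain a challenger $x$ from the oracle with parent $y$
\STATE $S\gets0$,\quad $h\gets\lceil(4+8\log(1+ja\eps))/\eps\rceil$
\WHILE{$-a<S<h$}
\STATE Serve $x$ and then $y$, observing rewards $r_x$ and $r_y$
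\STATE Add $1$ to $S$ with probability $\frac12+\frac14(r_x-r_y-\eps)$, and otherwise subtract $1$
\ENDWHILE
\STATE \textbf{if} $S=h$ \textbf{then} $y\gets x$, $j\gets0$ \textbf{else} $j\gets j+1$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Anchored IDUEL}

When $\kappa$ is unknown and $\gamma$ is small, it helps to play the ruin game against an earlier incumbent, the \emph{anchor}. Progress made since the anchor was set then pays for longer tests.

The policy has parameters $\beta\in(0,1)$ and $\alpha\in(0,1/2]$, and starts with the initial arm as incumbent. In epoch $\ell=1,2,\dots$, put
\[
n=2^\ell,\qquad m=\lceil n^{\min\{\beta,1-\alpha\}}\rceil,\qquad a=\lceil n^{1-\alpha}/m\rceil.
\]
First serve the incumbent for $\lceil(3\ell^3)^{1/\beta}n\rceil$ rounds. Then, for $\eps=2^{-1},\dots,2^{-\ell}$ in this order, run $\ell$ \emph{blocks} of $n$ rounds each. A block sets its anchor $z$ to the current incumbent and runs $m$ successive \emph{trials}, as follows.
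\begin{enumerate}
\item Obtain $x$ from the oracle with the incumbent $y$ as parent, and set $S=0$.
\item Repeat $N=\lceil8\ell/\eps^2\rceil$ times: serve $x$, $y$ and $z$, then add $1$ to $S$ with probability $\frac12+\frac14(r_x-r_z)$ and otherwise subtract $1$. Reject $x$ at once if $S=-a$.
\item If $x$ was not rejected and the average of $r_x-r_y$ is at least $\eps$, make $x$ the incumbent.
\end{enumerate}
When the $n$ rounds run out, unfinished trials are abandoned. Spare rounds go to the incumbent. At most $3\ell^3n^\beta$ arms are admitted through epoch $\ell$, so the initial wait ensures $|\mathcal M_t|\le t^\beta$.

\subsection{Theoretical Analysis}

Throughout, $C$ and the constants in $O(\cdot)$ and $\Theta(\cdot)$ depend at most on $\alpha$ and $\beta$.

\begin{theorem}\label{thm:main}
For every $(\kappa,\gamma)$-improving oracle and every $T\ge1$, IDUEL$(\beta,\alpha,c)$ satisfies
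\[
\E[\Reg]\le C\left(\kappa^{-1/\beta}+\frac1\gamma\Big(cT^{1-\alpha}+\frac{T^\alpha}{c\kappa}\Big)\right).
\]
\end{theorem}

\begin{theorem}\label{thm:anchor}
For every $(\kappa,\gamma)$-improving oracle and every $T\ge1$, Anchored IDUEL satisfies
\[
\E[\Reg]\le C(\log 2T)^{1+4/\beta}\left(\kappa^{-1/\beta}+T^{1-\alpha}+\frac{T^\alpha}{\kappa}+\frac1\gamma\sqrt{\frac T\kappa}\right).
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $\kappa\le\gamma/500$. Fix any policy, which may know $T$, $\kappa$ and $\gamma$. Let $R$ be the supremum of $\E[\Reg]$ over instances with a $(\kappa,\gamma)$-improving oracle, and let $B$ be the supremum over instances with coverage $1/2$. For an absolute constant $c_0>0$ and a constant $c_\beta>0$:
\begin{enumerate}
\item[(a)] $R\ge c_0\min\{T,\ \gamma^{-1}\sqrt{T/\kappa}\}$;
\item[(b)] $R\ge c_\beta\min\{T,\ \kappa^{-1/\beta}\}$, if the policy keeps $|\mathcal M_t|\le\lceil t^\beta\rceil$ for all $t$;
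\item[(c)] $R\ge c_0\min\{T,\ B+T/(\kappa B)\}$.
\end{enumerate}
Parts (b) and (c) remain true if $R$ is restricted to oracles with coverage $\kappa$.
\end{theorem}

Thus, for policies that respect the call budget and have $B\le T^{1-\alpha}$ up to logarithms, none of the three terms involving $\kappa$ in Theorem~\ref{thm:anchor} can be improved by more than logarithmic factors, apart from the trivial cap at $T$. The three theorems are proved in Appendices~\ref{app:main}, \ref{app:anchor} and~\ref{app:lower}.

\begin{corollary}[Minimax regret]\label{cor:minimax}
For $\kappa\le\gamma/500$, the minimax regret of policies with $|\mathcal M_t|\le\lceil t^\beta\rceil$ over $(\kappa,\gamma)$-improving oracles is
\[
\Theta\left(\min\Big\{T,\ \kappa^{-1/\beta}+\frac1\gamma\sqrt{\frac T\kappa}\Big\}\right).
\]
IDUEL$(\beta,\frac12,\kappa^{-1/2})$ attains this upper bound simultaneously for all $T$ and all $\gamma\ge\kappa$.
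\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:main} with Theorem~\ref{thm:lower}(a,b).
\end{proof}

\begin{corollary}[The setting of~\cite{imabo}]
Under coverage $p_\rho$, IDUEL$(\beta,\frac{1-\beta}{2-\beta},1)$ satisfies
\[
\E[\Reg]=O\big(p_\rho^{-1/\beta}+T^{1/(2-\beta)}\big).
\]
No policy satisfies $O(p_\rho^{-1/\beta}+T^b)$ for all $p_\rho$ and $T$ with $0<b<1/(2-\beta)$.
\end{corollary}
\begin{proof}
For this $\alpha$, we have $1-\alpha=1/(2-\beta)$ and
\[
T^\alpha/p_\rho=(T^{1-\alpha})^{1-\beta}(p_\rho^{-1/\beta})^\beta\le T^{1-\alpha}+p_\rho^{-1/\beta}.
\]
Apply Theorem~\ref{thm:main} with $\gamma=1$. Conversely, a bound with exponent $b$ gives $B=O(T^b)$, and regret $O(T^b)$ at $p_\rho=T^{-b\beta}$. For large $T$, Theorem~\ref{thm:lower}(c) gives regret $\Omega(T^{1-b+b\beta})$ at that coverage. Hence $1-b+b\beta\le b$.
\end{proof}

Since $(2-\beta)(1+\beta)>2$, this improves~\eqref{eq:old} for every $\beta\in(0,1)$.

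\subsection{IDUEL with Coordinate Mutation}

Let $\mathcal X=\{1,\dots,q\}^d$, let $P_0$ be uniform, and let $\rho=q^{-d}$, so that $\mu_\rho$ is the global maximum. The oracle gives a uniformly random coordinate of the parent a uniformly random value. Let $g_i(y)$ be the largest gain available by resetting coordinate $i$ of $y$. Suppose that $\sum_i g_i(y)\ge g(y)$ for all $y$, as holds with equality for additively separable rewards.

The coordinates with $g_i(y)\ge g(y)/(2d)$ have total gain at least $g(y)/2$. For each of them, a best value is proposed with probability at least $1/(dq)$. The oracle is therefore $(\frac1{2dq},\frac1{2d})$-improving, and Corollary~\ref{cor:minimax} gives
\[
\E[\Reg]=O\big((dq)^{1/\beta}+\sqrt{d^3qT}\big).
\]
With uniform mixing, the first term of~\eqref{eq:old} is of order $q^{d/\beta}$ here. We do not claim optimality for this special class, since a policy told that rewards are separable can exploit that directly.

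\section{Conclusion}

We extended the quantile-regret guarantee of~\cite{imabo} to oracles that approach the target gradually, and sharpened it under its original assumption. The resulting rates are optimal up to constants for known $\kappa$, and up to logarithms for unknown $\kappa$ and $\gamma$. Both policies store at most three arms and use $O(1)$ operations per round outside the oracle.

We have not optimized constants or run experiments. It remains open which logarithmic factors in Theorem~\ref{thm:anchor} are necessary, and what the minimax regret is when $\kappa$ is close to $\gamma$.

\appendix

\section{Theoretical Analysis of IDUEL}\label{app:main}

We first collect estimates for a single ruin game. We then control one epoch with a potential function, and sum over epochs to prove Theorem~\ref{thm:main}. For a challenger $x$ and an incumbent $y$, write $\delta=\mu_x-\mu_y$. Note that $\delta\ge I$ whenever $I>0$.

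\begin{lemma}[Ruin estimates]\label{lem:ruin}
Let $1\le a\le h$ be integers. A walk starts at $0$, has independent $\pm1$ steps of mean $u\in[-1,1/2]$, and stops on reaching $-a$ or $h$. Let $\tau$ be its duration and $\pi$ the probability that it stops at $h$. Then $\pi$ is nondecreasing in $u$, and:
\begin{enumerate}
\item[(a)] if $u\ge0$, then $1-e^{-2ua}\le\pi\le a\big(3u+\frac1{a+h}\big)$;
\item[(b)] if $u<0$, then $\E\tau\le a/|u|$ and $\pi\le\frac ah e^{-|u|h}$;
\item[(c)] if $-1/2\le u<0$, then $\pi\ge\frac a{2h}e^{-3|u|h}$;
\item[(d)] $\E\tau\le8ah$.
\end{enumerate}
\end{lemma}

\begin{proof}
Monotonicity follows by coupling, and the case $u=-1$ is trivial. Put $\lambda=\log\frac{1+|u|}{1-|u|}$. Then $\lambda\ge2|u|$, and $\lambda\le3|u|$ when $|u|\le1/2$. The classical ruin formula gives $\pi=a/(a+h)$ for $u=0$, and
\[
\pi=\frac{1-e^{-\lambda a}}{1-e^{-\lambda(a+h)}}\quad(u>0),\qquad
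\pi=e^{-\lambda h}\,\frac{1-e^{-\lambda a}}{1-e^{-\lambda(a+h)}}\quad(u<0).
\]
Part (a) follows from $1-e^{-v}\le v$ and $v/(1-e^{-v})\le1+v$. The fraction is at least $a/(a+h)$ by concavity, which gives (c). For $u<0$, we have $\pi\le\lambda a/(e^{\lambda h}-1)\le(a/h)e^{-\lambda h/2}$, and Wald's identity gives $|u|\E\tau\le a$. This proves (b).

For (d), let $H=a+h$ and let $Y\in[0,H]$ be the position plus $a$. Each step increases $Y^2$ by $1+2uY$ in expectation. If $u\le0$, optional stopping gives $\E\tau\le H^2\pi+2H|u|\E\tau\le3aH$. If $u>0$, it gives $\E\tau\le H^2\pi$, while Wald's identity gives $\E\tau\le H\pi/u$. By (a),
\[
\E\tau\le a(3u+1/H)\min\{H^2,H/u\}\le4aH.\qedhere
\]
\end{proof}

\begin{lemma}[One epoch]\label{lem:epoch}
Consider an epoch of IDUEL with parameters $m,\eps,a$. Let $y_i$ be the incumbent after $i$ of its duels. Then:
\begin{enumerate}
\item[(a)] $\E g(y_i)\le\E g(y_0)+\eps$ for all $i\le m$;
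\item[(b)] $\E g(y_m)\le3\eps/\gamma+e^{-\kappa m/4}+8/(\kappa\gamma am)$;
\item[(c)] the expected regret incurred in the $m$ duels is at most $C(am/\eps)(\E g(y_0)+\eps)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given the history and the challenger, a duel is the walk of Lemma~\ref{lem:ruin} with $u=(\delta-\eps)/2$ and $a\le\lceil1/\eps\rceil\le h$. Put $w=a\eps\le2$ and $W=1+jw$, so that
\[
4+8\log W\le\eps h\le5+8\log W.
\]
Define
\[
X=\Big(1+\frac1W\Big)e^{2(\mu_\rho-\mu_y)/\eps},\qquad \Phi=\frac\eps2\log(1+X).
\]
Then $g(y)\le\Phi\le g(y)+\eps$. Primes denote values after the duel.

\paragraph{Step 1: no challenger increases the potential in expectation.}
Fix the challenger. We show that $\E X'\le X$. A lost challenge decreases $X$. If $\delta\ge\eps/2$, a won challenge multiplies $X$ by at most $2/e$, and we are done.

Otherwise put $v=1-\delta/\eps>1/2$, so that $|u|=v\eps/2$. Lemma~\ref{lem:ruin}(b) and $a/h\le w/4$ give
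\[
2\pi e^{-2\delta/\eps}\le\frac w2\,e^{-v(2+4\log W)}e^{2v-2}\le\frac w{3W^2}\le\frac1W-\frac1{W+w}.
\]
Therefore
\[
\E X'\le\Big(1+\frac1{W+w}+2\pi e^{-2\delta/\eps}\Big)e^{2(\mu_\rho-\mu_y)/\eps}\le X.
\]
By concavity of the logarithm, $\E\Phi'\le\Phi$ for every challenger. This proves (a).

\paragraph{Step 2: improvements decrease the potential.}
Suppose that $I\ge2\eps$. Then $2u\ge I/2$, so $\pi\ge1-e^{-aI/2}\ge aI/(2+aI)$. A won challenge gives $\Phi'\le g(x)+\eps\le\Phi-I/2$, and a lost one gives $\Phi'\le\Phi$. Put
\[
b=\frac2{a\gamma},\qquad f(v)=\frac\kappa2\cdot\frac{v^2}{v+b}.
\]
The function $f$ is convex and increasing on $[0,\infty)$, and $f(v)\le v$.

Now average over the challenger. If $\gamma g(y)\ge2\eps$, Definition~\ref{def} and Step~1 give $\E[\Phi-\Phi']\ge f(g(y))$. Otherwise $\Phi\le3\eps/\gamma$. In both cases,
\[
\E[\Phi-\Phi']\ge f\big((\Phi-3\eps/\gamma)_+\big).
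\]
Let $v_i=(\E\Phi_i-3\eps/\gamma)_+$, where $\Phi_i$ is the potential after $i$ duels. Then $v_0\le1$, and Jensen's inequality gives $v_{i+1}\le v_i-f(v_i)$.

The function $\Psi(v)=b/v-\log v$ is convex with $\Psi'=-\kappa/(2f)$. If $v_m>0$, it follows that $\Psi(v_m)\ge\Psi(v_0)+\kappa m/2\ge\kappa m/2$. Hence $v_m\le\max\{e^{-\kappa m/4},\,4b/(\kappa m)\}$, which proves (b).

\paragraph{Step 3: duration of a duel.}
We claim that for every challenger,
\begin{equation}\label{eq:duration}
\E\tau\le C\frac a\eps(1+j\pi).
\end{equation}
If $jw\le1$, then $h\le11/\eps$ and Lemma~\ref{lem:ruin}(d) suffices. If $u\le-\eps/48$, Lemma~\ref{lem:ruin}(b) suffices. In the remaining case, monotonicity and Lemma~\ref{lem:ruin}(c) give $\pi\ge\frac a{2h}e^{-5/16}W^{-1/2}$. Since $W\le2jw$,
\[
\E\tau\le8ah\le Ch^2\sqrt W\,\pi\le C\eps^{-2}W\pi\le C\frac a\eps j\pi.
\]

\paragraph{Step 4: regret of the duels.}
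Index the duels by $i=0,\dots,m-1$. If the challenger wins duel $i$, then the preceding $j_i$ duels all had incumbent $y_i$. These groups of duels are disjoint, so
\[
\sum_i g(y_i)\,j_i\,\mathbf 1\{\text{the challenger wins duel } i\}\le\sum_i g(y_i).
\]
With~\eqref{eq:duration}, this gives $\E\sum_i g(y_i)\tau_i\le C(a/\eps)\sum_i\E g(y_i)$.

The regret of a duel is at most $2\tau g(y)+\tau(-\delta)_+$. By Lemma~\ref{lem:ruin}(b), the second term has expectation at most $2a$. Part (a) now gives (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $G_\ell$ be the expected gap of the incumbent at the start of epoch $\ell$. The definitions give $t_0=1$, $2t_\ell\le t_{\ell+1}\le Ct_\ell$, and
\[
m=\min\{t_\ell^\beta,\ ct_\ell^{1-\alpha}\}\le t_\ell\eps,\qquad am\le2t_\ell\eps.
\]

\noindent\textbf{Cost of an epoch.}
The waiting rounds before duel $k$ lie in $(s(k-1),s(k)]$. Since $s$ is convex, there are at most $s(2k)/k+1\le Ct_\ell/m$ of them. By Lemma~\ref{lem:epoch}(a,c), the expected regret of the whole epoch is at most $Ct_\ell(G_\ell+\eps)$.

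\medskip\noindent\textbf{Gap after an epoch.}
We claim that
\begin{equation}\label{eq:gap}
G_{\ell+1}\le C\left(e^{-\kappa t_\ell^\beta/4}+\frac{c}{\gamma t_\ell^{\alpha}}+\frac{1}{\gamma c\kappa t_\ell^{1-\alpha}}\right).
\end{equation}
This is trivial if $ct_\ell^{-\alpha}\ge1$, so let $\eps=ct_\ell^{-\alpha}$. We have
\[
e^{-\kappa m/4}\le e^{-\kappa t_\ell^\beta/4}+\frac4{\kappa t_\ell\eps}.
\]
If $\kappa m\le1$, then $G_{\ell+1}\le1\le2e^{-\kappa m/4}$ and~\eqref{eq:gap} follows. If $\kappa m>1$, then $1/(\kappa am)\le\eps+1/(\kappa t_\ell\eps)$, and~\eqref{eq:gap} follows from Lemma~\ref{lem:epoch}(b).

\medskip\noindent\textbf{Sum over epochs.}
Epoch $\ell+1$ contains one of the first $T$ rounds only if $t_\ell\le T$. Regret is nonnegative, so we may count each such epoch in full:
\[
\E[\Reg]\le C+C\sum_{\ell:\,t_\ell\le T}\left(t_\ell e^{-\kappa t_\ell^\beta/4}+\frac{ct_\ell^{1-\alpha}}\gamma+\frac{t_\ell^\alpha}{\gamma c\kappa}\right).
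\]
The intervals $(t_\ell/2,t_\ell]$ are disjoint, so the first terms sum to at most $2\int_0^\infty e^{-\kappa v^\beta/4}\,dv\le C\kappa^{-1/\beta}$. The other two sums are dominated by geometric series, which gives the theorem.
\end{proof}

\section{Theoretical Analysis of Anchored IDUEL}\label{app:anchor}

We show that a block at the right scale halves the gap with probability at least $1/2$, and then iterate over scales.

Call it a \emph{mistake} to accept a challenger with $\delta<0$. By Hoeffding's inequality, an average of $N$ copies of $r_x-r_y$ deviates from $\delta$ by $\eps$ or more in a given direction with probability at most $e^{-4\ell}\le n^{-5}$. Epoch $\ell$ has at most $\ell^2n$ trials, so it contains a mistake with probability at most $n^{-2}$.

\begin{lemma}[One block]\label{lem:block}
There is an absolute constant $C_1\ge1$ with the following property. Put $\Delta=2\eps/\gamma$ and suppose that
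\[
\kappa m\ge C_1\ell,\qquad \Delta\ge\Delta^*:=\max\left\{\frac{C_1\ell}{\kappa n^{1-\alpha}},\ \frac2\gamma\sqrt{\frac{C_1\ell}{\kappa n}}\right\}.
\]
If a block starts with $g(z)\le2\Delta$, then with conditional probability at least $1/2$ it makes a mistake or ends with $g(y)\le\Delta$.
\end{lemma}

\begin{proof}
Remove the limits on trials and rounds, and run the block until a mistake occurs or $g(y)\le\Delta$. By Markov's inequality, it suffices to show that this takes at most $m/4$ trials and $n/4$ rounds in expectation.

Let $D=g(z)-g(y)$, left unchanged by a mistake. Then $D$ is nondecreasing and lies in $[0,\min\{1,2\Delta\}]$. In every trial of the run, $g(y)>\Delta\ge2\eps$ and $\mu_x-\mu_z=D+\delta$. Write $\psi(v)=\min\{1,av\}$.

\paragraph{Step 1: one trial.}
The walk $S$ has drift $(D+\delta)/2$. If $\delta\ge2\eps$, then Lemma~\ref{lem:ruin}(a) with $h\to\infty$ gives
\begin{equation}\label{eq:accept}
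\Prob(\text{accept})\ge1-e^{-a(D+\delta)}-n^{-5}\ge\tfrac14\psi(D+\delta),
\end{equation}
where we used $\psi(D+\delta)\ge2/n$. For every $\delta$,
\begin{equation}\label{eq:length}
\E[\text{rounds in the trial}]\le CN\psi\big((D+\delta)_++\eps\big).
\end{equation}
This is trivial if $a\eps\ge1$. Otherwise take $h=\lceil\sqrt N\rceil\ge a$ in Lemma~\ref{lem:ruin}. The expected number of steps is at most
\[
\E\tau+N\pi\le8ah+Na\big(\tfrac32(D+\delta)_++1/h\big),
\]
and~\eqref{eq:length} follows from $N^{-1/2}\le\eps$.

\paragraph{Step 2: number of trials.}
If $I\ge\gamma g(y)$, then $\delta\ge I>2\eps$. Acceptance then increases $\log(D+\eps)$ by at least $I/(2(D+I))$. Since $D+I\le2\Delta$, inequality~\eqref{eq:accept} and Definition~\ref{def} show that the expected increase per trial is at least
\[
\frac18\min\Big\{\frac1{2\Delta},a\Big\}\,\kappa\Delta\ge\frac\kappa{16}\min\{1,a\Delta\}.
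\]
The total increase is at most $\log(1+n)\le2\ell$. The expected number of trials is therefore at most $32\ell/(\kappa\min\{1,a\Delta\})$. Because $am\ge n^{1-\alpha}$, this is at most $m/4$ when $C_1\ge128$.

\paragraph{Step 3: number of rounds.}
By~\eqref{eq:accept} and Definition~\ref{def}, each trial increases $D$ by at least $\psi(D+\eps)\kappa\Delta/4$ in expectation. Hence $\E\sum_{\text{trials}}\psi(D+\eps)\le8/\kappa$. By~\eqref{eq:length}, the trials with $\delta<2\eps$ use at most $CN/\kappa$ rounds in expectation.

For a trial with $\delta\ge2\eps$, inequalities~\eqref{eq:accept} and~\eqref{eq:length} bound the expected length by $CN\,\Prob(\text{accept})$. Each such acceptance raises $D$ by at least $2\eps$, so there are at most $\Delta/\eps=2/\gamma\le2/\kappa$ of them.

The expected total is thus at most $CN/\kappa\le C\ell/(\kappa\eps^2)$, with $C$ absolute. Since $\kappa\eps^2n\ge C_1\ell$, this is at most $n/4$ for large $C_1$.
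\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:anchor}]
Let $G_\ell$ be the expected gap of the incumbent at the start of epoch $\ell$.

\medskip\noindent\textbf{Gap after an epoch.}
Suppose first that $\kappa m\ge C_1\ell$. The successive values of $\Delta$ halve from $1/\gamma\ge1$ down to $2/(\gamma n)<\Delta^*$. Without mistakes the gap never increases. Apply Lemma~\ref{lem:block} to the $\ell$ blocks at each scale with $\Delta\ge\Delta^*$. The final gap is then at most $2\Delta^*$, except with probability $\ell2^{-\ell}+n^{-2}$.

If $\kappa m<C_1\ell$, then either $\Delta^*>1$ or $n\le(C_1\ell/\kappa)^{1/\beta}$. In all cases,
\[
nG_{\ell+1}\le(C_1\ell/\kappa)^{1/\beta}+2n\Delta^*+\ell+1
\le C\ell^{1/\beta}\left(\kappa^{-1/\beta}+\frac{n^\alpha}\kappa+\frac1\gamma\sqrt{\frac n\kappa}\right).
\]

\noindent\textbf{Cost of an epoch.}
Epoch $\ell$ has at most $C\ell^{3/\beta}n$ rounds. Unless it contains a mistake, every incumbent and anchor has gap at most that of its first incumbent. A challenger has gap at most $g(z)+(\mu_z-\mu_x)_+$. By Lemma~\ref{lem:ruin}(b) with $h\to\infty$, the second term costs at most $2a$ per trial in expectation. The expected regret of the epoch is therefore at most
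\[
C\ell^{3/\beta}n(G_\ell+n^{-2})+2\ell^2am,\qquad\text{where } am\le3n^{1-\alpha}.
\]
Only epochs with $2^\ell\le2T$ begin by round $T$. Summing over them proves the theorem.
\end{proof}

\section{Lower Bounds}\label{app:lower}

In all instances, rewards are Bernoulli and $P_0$ is chosen so that $\mu_\rho$ is the largest mean. A configuration consists of a type, which determines its mean, and a serial number. The oracle gives each proposal a fresh serial number.

Rename the finitely many configurations reachable in $T$ rounds by a uniformly random permutation. The names that the policy sees are then independent of the types. It thus suffices to consider policies that know arms only by their order of admission and their rewards.

\subsection{Proof of Theorem~\ref{thm:lower}(a)}

The oracle moves up or down a ladder whose rungs are hard to tell apart. We mark a sparse random set of rounds and count the upward moves that lead to arms served in those rounds. A change of measure bounds upward moves by a small multiple of downward moves. A crossing argument bounds downward moves by upward moves, which closes a recursion.

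\paragraph{The instance.}
Put
\[
d=\lfloor1/\gamma\rfloor,\qquad p=\kappa d\le\frac1{500},\qquad
\eta=\min\Big\{1,\frac1{250\kappa T}\Big\},\qquad
\zeta=\min\Big\{\frac1{2d},\sqrt{\frac\eta{22}}\Big\}.
\]
Number the arms $0,1,2,\dots$ in order of admission. They form a tree rooted at the initial arm $0$. Let $\xi_1,\xi_2,\dots$ be independent Bernoulli$(p)$ variables. The type of an arm is its height, defined by
\[
h(0)=0,\qquad h(v)=\big(h(\mathrm{parent}(v))+2\xi_v-1\big)_+,
\]
and its mean is $\frac14+\zeta\min\{h(v),d\}\in[\frac14,\frac34]$.

Every gap is at most $d\zeta$. If the parent $y$ has a positive gap, then with probability $p$ the improvement is $\zeta\ge\gamma g(y)$. Since $p\zeta\ge\kappa g(y)$, the oracle is $(\kappa,\gamma)$-improving.

\paragraph{Marks and relevant arms.}
For the analysis only, mark each round $t\le T$ with probability $\eta$, independently of everything else. Let $L_t$ be the greatest height served in a marked round up to time $t$, or $0$ if there is none.

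An arm $v\ne0$ is an \emph{ascent} if $\xi_v=1$. If $\xi_v=0$, it is a \emph{stall} when its parent has height $0$, and a \emph{descent} otherwise. Write $v\preceq x$ if $v$ is an ancestor of $x$ or equals $x$. For $v\preceq x$, define
\[
F(v,x)=\#\{\text{stalls } w: v\prec w\preceq x\},\qquad
H(v)=\max\{h(w): w\preceq v,\ F(w,v)=0\}.
\]
The stalls cut each path from the root into \emph{stretches}, each beginning with the root or a stall. Thus $H(v)$ is the running maximum of the height within the stretch of $v$.

For an integer $j\ge0$, call $v$ \emph{$j$-relevant in round $t$} if
\[
v\preceq x_t,\qquad F(v,x_t)\le j,\qquad h(v)\ge\max\{L_{t-1},H(v)\}-j.
\]
Let $A_j(v)$ be the event that $v$ is $j$-relevant in some marked round, and put
\[
U_j=\sum_{v=1}^{T-1}\Prob(A_j(v),\,\xi_v=1),\qquad V_j=\sum_{v=1}^{T-1}\Prob(A_j(v),\,\xi_v=0).
\]

\paragraph{Step 1: $\E L_T\le U_0$.}
For $1\le i\le L_T$, let $t$ be the first marked round with $h(x_t)\ge i$. Take the first arm $v$ of height $i$ in the last stretch of the path to $x_t$. It is an ascent, and $F(v,x_t)=0$, $H(v)=i$ and $L_{t-1}<i$. So it is $0$-relevant in round $t$. Different values of $i$ give different arms.

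\paragraph{Step 2: $V_j\le U_j+(j+1)^2\eta T$.}
Assign each arm counted by $V_j$ to one marked round $t$ in which it is $j$-relevant. It lies in the last $j+1$ stretches of the path to $x_t$. In particular, at most $j+1$ stalls are assigned to $t$.

Let $v$ be a descent assigned to $t$. If a later arm in its stretch has height $h(v)+1$, match $v$ with the first such arm $w$. Then $w$ is an ascent, $F(w,x_t)=F(v,x_t)$ and $H(w)=H(v)$. So $w$ is also $j$-relevant in round $t$. The matching is injective over the whole tree: $v$ is the child, in the direction of $w$, of the last strict ancestor of $w$ with height $h(w)$.

The unmatched descents assigned to $t$ within one stretch have strictly decreasing heights. If $v$ is the first of them, each such $v'$ satisfies $h(v')\ge H(v')-j\ge h(v)+1-j$. There are therefore at most $j$ per stretch.

In total, at most $(j+1)+j(j+1)=(j+1)^2$ stalls and unmatched descents are assigned to each marked round. The expected number of marked rounds is $\eta T$.

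\paragraph{Step 3: $U_j\le rV_{j+2}$, where $r=4p/(1-p)$.}
Fix $v$ and all bits other than $\xi_v$. The \emph{transcript} consists of the policy's choices, the rewards and the marks. Let $P^0$ and $P^1$ be its laws when $\xi_v=0$ and $\xi_v=1$. Superscripts on $h,F,H,L,A_j$ indicate which value of $\xi_v$ is used to compute them from a given transcript. Put $A=A_j^1(v)$. We show that
\begin{equation}\label{eq:flip}
A\subseteq A^0_{j+2}(v)\qquad\text{and}\qquad P^1(A)\le4P^0(A).
\end{equation}
Averaging over the other bits and summing over $v$ then gives the claim.

For the inclusion, note that $0\le h^1-h^0\le2$ everywhere. Hence $L^0_t\le L^1_t$. Also $H^0(v)\le H^1(v)$, because the strict ancestors of $v$ are unaffected. Along any path below $v$, the difference $h^1-h^0$ never increases. It drops by one at each arm that is a stall for $\xi_v=0$ but not for $\xi_v=1$. Hence $F^0(v,x)\le F^1(v,x)+2$, and the inclusion follows.

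For the inequality, call round $t$ \emph{open} if, computed with $\xi_v=1$, the arm $v$ is $j$-relevant in round $t$ and in no earlier marked round. Openness is determined before the reward and mark of round $t$. At most one open round is marked, and $A$ is the event that one is. Therefore
\[
P^0(A)=\eta\,\E_{P^0}[\text{number of open rounds}].
\]

Let $Q$ be the law of the transcript when rewards are drawn with $\xi_v=1$ in open rounds and with $\xi_v=0$ in all others. We claim that $Q(A)=P^1(A)$. Couple $Q$ and $P^1$ until the first non-open round $t$ in which $h^0(x_t)\ne h^1(x_t)$. In that round $v\preceq x_t$. Moreover $F^1(v,x_t)=0$, because a stall for $\xi_v=1$ makes both heights zero. Since the round is not open, either $A$ has already occurred, or
\[
h^1(v)<\max\{L^1_{t-1},H^1(v)\}-j.
\]
This inequality persists in all later rounds. In both cases $A$ is already decided, which proves the claim.

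The laws $P^0$ and $Q$ differ only in open rounds. There the Bernoulli means lie in $[\frac14,\frac34]$ and differ by at most $2\zeta$, so their divergence is at most $\frac{16}3(2\zeta)^2\le\eta$. The chain rule gives $\mathrm{KL}(P^0\|Q)\le P^0(A)$. By data processing and the Hellinger bound on divergence,
\[
\big(\sqrt{Q(A)}-\sqrt{P^0(A)}\big)^2\le\mathrm{KL}(P^0\|Q)\le P^0(A).
\]
Thus $Q(A)\le4P^0(A)$, which proves~\eqref{eq:flip}.

\paragraph{Step 4: from heights to regret.}
Steps 2 and 3 give $U_j\le rU_{j+2}+r(j+3)^2\eta T$. Since $U_j\le T$ and $r\le4/499$, iterating and using Step~1 yields
\[
\E L_T\le\eta T\sum_{i\ge1}(2i+1)^2r^i\le37p\,\eta T\le0.15\,d.
\]
Hence $\Prob(L_T>d/2)\le0.3$.

Let $E$ be the event that at least $T/2$ rounds serve a height above $d/2$. Either $\eta=1$ or $\eta T/2=1/(500\kappa)\ge1$. Given $E$, one of these rounds is therefore marked with probability at least $1-1/e$. So $\Prob(E)\le0.3/(1-1/e)<1/2$.

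Outside $E$, at least $T/2$ rounds have gap at least $d\zeta/2$. Since $d\ge1/(2\gamma)$,
\[
\E[\Reg]\ge\frac{Td\zeta}8\ge c_0\min\Big\{T,\ \frac1\gamma\sqrt{\frac T\kappa}\Big\}.
\]
This proves part (a).\qed

\subsection{Proof of Theorem~\ref{thm:lower}(b,c)}

\paragraph{Cost of the call budget.}
Let every arm, including the first, independently have mean $1$ with probability $\kappa$ and mean $0$ otherwise. By round $t$, an arm of mean $1$ has been admitted with probability at most $\kappa\lceil t^\beta\rceil\le2\kappa t^\beta$. Each round $t\le(4\kappa)^{-1/\beta}$ thus has expected regret at least $1/2$. This proves (b).

\paragraph{Cost of adaptation.}
We adapt the two-instance argument of~\cite{zn}. An instance with coverage $1/2$ also has coverage $\kappa$, so $R\ge B$. Put $\Delta=\min\{1/4,\,1/(400\kappa B)\}$. It suffices to show that $R\ge T\Delta/8$, so we may assume $T\Delta>8B$.

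Independently, each arm is \emph{red} with probability $1/2$ and \emph{flagged} with probability $2\kappa$. In instance~$0$, red arms have mean $\frac12-\Delta$ and the others have mean $\frac12$, so the coverage is $1/2$. Instance~$1$ differs only in that flagged red arms have mean $\frac12+\Delta$, so its coverage is $\kappa$.

Let $N$ count the rounds that serve red arms. Then $\E_0N\le B/\Delta$, and hence $\Prob_0(N\ge T/2)\le1/4$. In instance~$0$ the flags are independent of the colors and the transcript. The joint laws of colors, flags and transcript therefore satisfy
\[
\mathrm{KL}(\Prob_0\|\Prob_1)\le22\Delta^2\cdot2\kappa\,\E_0N\le44\kappa B\Delta\le\tfrac18.
\]
Pinsker's inequality gives $\Prob_1(N<T/2)\ge1/2$. In instance~$1$ every arm that is not red has gap $\Delta$, so the expected regret is at least $T\Delta/4$. This proves (c).\qed

\end{document}
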